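# Near-Optimal Test-Time Intervention for Concept Bottleneck Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An expert can check only a few of a model's concepts: which ones should the model ask about? We analyze a policy that always asks about the concept with the largest Shapley share of label information per unit cost. It needs only black-box access to the head that maps concepts to labels, and can be run in polynomial time when cost ratios are polynomially bounded. We prove that it comes within $\varepsilon$ of the accuracy of the best adaptive policy, given a budget that is larger by an explicit factor. For neural network heads with Lipschitz activations, this factor is linear in the depth and in the width of the first layer. It is logarithmic in the weight norms and polylogarithmic in the numbers of concepts and classes. For linear heads with arbitrary weights, the factor is polylogarithmic in the numbers of concepts and classes. Both factors are polynomial in $1/\varepsilon$. The guarantees hold under the model's own predictive distribution, when the concepts follow a mixture of $M$ product distributions (at a price of $\log M$) and the expert answers through known, independent noisy channels. The linear case rests on a multiclass extension of Peres's noise stability theorem. In the same setting, maximizing ordinary information gain can fail by an unbounded factor.

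## 1. Introduction

Suppose that a model grades an x-ray by way of a hundred clinical findings, and a radiologist has time to verify five. The finding that the model is least sure of may be irrelevant to the grade. Another may be useless alone but decisive together with a second one. Which findings should she be shown?

Koh et al. (2020) showed that correcting the concepts of a concept bottleneck model at test time can substantially improve its accuracy. They chose the concepts in a fixed or random order. They closed by asking what makes interventions effective, and whether adaptive queries based on expected information gain would do better. Many selection rules have since been compared experimentally. To our knowledge, none has been proved competitive with the optimal policy for the linear and neural network heads that these models use.

The obstacle is that concepts are complements. If they are independent given the input, learning one concept can only *increase* the expected information that another carries about the label. The usual analysis of greedy selection needs the opposite inequality.

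We therefore score a concept by its information gain after a random subset of the other concepts has been revealed in simulation. With a uniformly random revelation order, this is a Shapley value. The policy queries the concept with the best score per unit cost, updates its beliefs, and repeats.

**Contributions.** Consider $k$ concepts drawn from a mixture of $M$ product distributions, $m$ classes, arbitrary query costs, and an expert with known independent errors. Let
$$H=\log M+(1+\log k)\log m .$$
The *overhead* is the factor by which our budget must exceed the optimal policy's budget for our accuracy to come within $\varepsilon$ of its accuracy, under the model's distribution. We prove the following bounds for a single policy, which is not told the type of head.

| Head | Overhead |
|---|---|
| Any function of an additive statistic with at most $e^D$ values, $D\ge1$ | $O(\varepsilon^{-5}DH)$ |
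| Softmax network on $[0,1]$-valued concepts, with $L$ layers, $h$ first-layer units, 1-Lipschitz activations and absolute row sums at most $W\ge2$ | $O\big(\varepsilon^{-5}h\,(L\log W+\log\frac k\varepsilon)\,H\big)$ |
| Linear, with any weights | $O\big(\varepsilon^{-21}\log^4(m/\varepsilon)\,H\big)$ |

The last row requires a new geometric fact. The winner among $m$ additive scores can be very sensitive to noise, but its *position* in a suitable random ordering of the classes is always stable (Theorem 3). We also show that non-adaptive policies can need exponentially more queries, that ordinary information gain has unbounded overhead, and that the factor $D$ is tight for our policy up to logarithms.

## 2. Related work

**Intervention policies.** Chauhan et al. (2023), Shin et al. (2023) and Espinosa Zarlenga et al. (2023) design or learn selection rules and evaluate them empirically. Havasi et al. (2022) and Vandenhirtz et al. (2024) model dependence between concepts. Park (2026) uses a mixture of product distributions with exact conditioning, which is the model we adopt, and tests ordinary information gain on it.

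**Greedy information gathering.** Guarantees are known under adaptive submodularity (Golovin & Krause, 2011), and for tests that are independent given the label and satisfy a separability condition (Chen et al., 2015). Chen et al. (2016) allow tests that are independent given a hidden root cause, at a price polylogarithmic in the number of root causes. In our setting the root cause is in general the entire concept vector, so that price is polynomial in $k$.

**Evaluating functions of priced inputs.** For exact evaluation with independent inputs, Deshpande et al. (2016) give a constant-factor approximation for one halfspace. Ghuge et al. (2021) give a factor $O(d^2\log d)$ for certifying a function of $d$ halfspaces. Exact evaluation does not control accuracy at a given budget, and with a softmax head or a fallible expert the label need never be determined.

The closest work is Blanc, Lange & Tan (2021). For Boolean functions of uniform bits, they achieve error $O(\varepsilon)$ at $\mathrm{Inf}(f)/\varepsilon^2$ times the expected cost of the best $\varepsilon$-error strategy. Here $\mathrm{Inf}(f)$ is the total influence. It can be of order $\sqrt k$ for a halfspace, and equals $k$ for parity, which is a function of one linear form. For fixed $\varepsilon$, our overhead is polylogarithmic in $k$ in both cases. Blanc, Gupta, Lange & Tan (2020) introduced greedy splitting on noisy influences, a precursor of our score.

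**Shapley values.** Shapley values of predictive power are an established importance measure (Owen, 2014; Covert et al., 2020). Our analysis uses the potential function of Hart & Mas-Colell (1989).

**Noise stability.** Peres (2004) proved that halfspaces are noise stable. Blais et al. (2010) extended this to all product distributions, and Kane (2014) to intersections of halfspaces. Lemma 4 adapts their arguments, and Lemma 6 adapts an argument of Schramm & Steif (2010). The stopping argument in Lemma 1 is in the spirit of Hellinger subadditivity (Jayram, 2009). The pigeonhole step in Lemma 2 is borrowed from correlation rounding (Raghavendra & Tan, 2012).

## 3. Setup

Fix a test input $x$; all distributions may depend on it. Logarithms are natural, TV is total variation distance, and $C$ denotes a universal constant.

**Model.** The concepts $c=(c_1,\dots,c_k)$ take values in finite sets. They are independent given a latent variable $u\in[M]$. We call the case $M=1$ a *product model*; it describes a concept predictor with one independent output per concept. The head $f$ maps $c$ to a distribution on $m\ge2$ classes, and the label is $y\sim f(c)$.

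**Interventions.** Querying concept $j$ costs $w_j>0$ and returns an answer $e_j$. The answer is produced from $c_j$ by a known finite channel, with independent randomness. A perfect expert has $e_j=c_j$. The model responds by conditioning on the answer.

A policy with budget $B$ queries adaptively, never spends more than $B$, and then predicts $\hat y$. Let $\mathrm{OPT}(B)$ be the largest accuracy $\Pr(\hat y=y)$ of such a policy, with no limit on computation.

**The Shapley policy.** Let $R_t\subseteq[k]$ contain each index independently with probability $t$. Define
$$G_j=I(u;e_j)+\int_0^1\mathbb E_{R_t}\,I\big(y;e_j\mid u,e_{R_t\setminus j}\big)\,dt, \tag{1}$$
with all terms conditioned on the answers received so far. The integral is the Shapley value of $j$ in the game $A\mapsto I(y;e_A\mid u)$. The first term vanishes in a product model.

Given budget $\ell$, the policy repeatedly queries the unqueried, affordable concept with the largest $G_j/w_j$. When none remains, it predicts the most probable label. Write $\mathrm{SHAP}(\ell)$ for its accuracy.

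The scores can be estimated by sampling. Theorems 1 and 2 also hold for an implementation whose running time, counting a call to $f$ as one step, is polynomial in the size of the concept model, $m$, $1/\varepsilon$ and $\max_j w_j/\min_j w_j$ (Appendix A).

## 4. Intervening on deep heads

We say that $f$ has a *$(D,\xi)$-sketch* if the following hold for some maps $v_j$ into an abelian group and some function $g$:

1. The sum $S(c)=\sum_jv_j(c_j)$ takes at most $e^D$ values.
2. $\mathrm{TV}\big(f(c),g(S(c))\big)\le\xi$ for every $c$.

The function $g$ is arbitrary, and the policy does not need to know the sketch.

**Theorem 1 (Heads with small sketches).** *Let $\varepsilon\in(0,1)$ and $D\ge1$, and suppose that $f$ has a $(D,\varepsilon/16)$-sketch. In the setting of Section 3, for every $B>0$,*
$$\mathrm{SHAP}(\ell)\ge\mathrm{OPT}(B)-\varepsilon\qquad\text{whenever}\qquad \ell\ge C\,\varepsilon^{-5}DH\cdot B .$$

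**Corollary 1 (Neural network heads).** *Let the concepts lie in $[0,1]$. Let $f$ be a feedforward network with $L$ weight layers, 1-Lipschitz coordinatewise activations and a softmax output. Suppose that the first layer has $h$ units and every weight matrix has absolute row sums at most $W\ge2$. Then Theorem 1 applies with $D=h\log(64kW^L/\varepsilon)$.*

The later layers may be arbitrarily wide. No bound on total influence is needed, so the head may compute parities.

The proof (Appendix B) uses the fact that entropy is invariant under translation. The uncertainty left in an additive statistic depends on which summands were revealed, but not on their values. It follows that the union of the query sets from a few *simulated* runs of the optimal policy is nearly as useful as a real run. The Shapley values then detect that union.

Every comparison in this proof is in total variation. Theorem 1 therefore also holds with accuracy replaced by any utility in $[0,1]$, provided the policy makes the corresponding Bayes prediction. This includes rescaled squared error on an ordinal grade.

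## 5. Intervening on linear heads

A head is *linear* if $f(c)$ is the law of
$$\arg\max_{a\in[m]}s_a(c),\qquad s_a(c)=N_a+\sum_jv_{j,a}(c_j).$$
Here the $v_{j,a}$ are arbitrary real functions. The random vector $N$ is independent of everything else, and we require the maximizer to be almost surely unique for each $c$. Gumbel noise gives multinomial logistic regression, the head used for bird identification by Koh et al. (2020).

Corollary 1 is of little use here, since the first layer has $m$ units. The next result reduces the dependence on $m$ exponentially and removes the dependence on the weights.

**Theorem 2 (Linear heads).** *Let $f$ be linear and $\varepsilon\in(0,1)$. In the setting of Section 3, for every $B>0$,*
$$\mathrm{SHAP}(\ell)\ge\mathrm{OPT}(B)-\varepsilon\qquad\text{whenever}\qquad \ell\ge C\,\varepsilon^{-21}\log^4(m/\varepsilon)\,H\cdot B .$$

With two classes, one could use the noise stability of halfspaces. With many classes, the label is not stable. For example, a linear head with $k+1$ classes can output the sum of $k$ bits, and resampling a small constant fraction of the bits almost always changes it. In that example, however, the label moves only a short distance along the natural order of the classes. We show that every linear head has such an order.

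Given a total order, each class lies on one of three *sides* of a class $b$: below it, equal to it, or above it.

**Theorem 3 (Noise stability of the winner's position).** *Let $f$ be linear, let $c$ have independent coordinates, and let $n\ge2$ be an integer. Obtain $c'$ by resampling each coordinate independently with probability $1/n^2$. Let $y,y'$ be the winners at $c,c'$ under the same $N$. There is a random total order on $[m]$, independent of $(c,c',N)$, such that for every class $b$,*
$$\Pr(y\text{ and }y'\text{ lie on different sides of }b)\le30\sqrt{\frac{\log(mn)}n}.$$

The order ranks the classes by how much their scores change when a random block of coordinates of an independent input is resampled. Theorems 2 and 3 are proved in Appendix C.

## 6. Comparing intervention policies

We now return to the question of whether adaptivity and information gain help. All examples below are product models, and are verified in Appendix D.

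**Proposition 1.**

*(a) For $m$ a power of two, there is a linear head with unit costs and a perfect expert such that $\mathrm{OPT}(\log_2m)=1$, while every non-adaptive choice of $\ell$ concepts has accuracy at most $1/2+\ell/m$.*

*(b) For every $k\ge3$, there are binary tasks with unit costs on which greedily maximizing $I(y;e_j)$ has accuracy at most $0.51$ after $k-2$ queries, while $\mathrm{OPT}(2)\ge0.66$. One has a perfect expert and a head with an $(O(\log k),0)$-sketch. Another has an imperfect expert and a linear head.*

*(c) For all large $b$, there is a binary task with $O(b^2)$ concepts and an $(O(b),0)$-sketch such that $\mathrm{OPT}(2b)\ge3/4$, while $\mathrm{SHAP}(\ell)=1/2$ for all $\ell\le b^2/(10(1+\log b))$.*

In (a), Theorem 2 gives accuracy $1-\varepsilon$ with $\mathrm{polylog}(m)$ queries for fixed $\varepsilon$, so adaptivity helps exponentially. Part (b) shows that Theorems 1 and 2 are both false for ordinary information gain. Part (c) shows that the dependence on $D$ in Theorem 1 is tight up to logarithmic factors.

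## 7. Discussion

One black-box rule competes with the best adaptive policy for both linear heads and narrow deep heads. The results are asymptotic. Their constants and exponents make them vacuous for a task with about a hundred concepts, and we have not tested the policy experimentally.

**Misspecified models.** Suppose that the true law of $(c,y)$ given $x$ has KL divergence $K$ from the model, averaged over $x$, and that the expert's channel is correct. By Pinsker's inequality, every policy's accuracy changes by at most $\sqrt{K/2}$. Our theorems then hold on the true distribution with $\varepsilon+\sqrt{2K}$ in place of $\varepsilon$. By the chain rule, $K$ is the excess log loss of the concept predictor plus that of the head on the true concepts. These are the two losses that an independently trained bottleneck minimizes under cross-entropy.

**Ordinary information gain.** Proposition 1(b) leaves one natural case open: a linear head with independent concepts and a perfect expert. We do not know whether ordinary information gain has polylogarithmic overhead there.

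**Sharper bounds.** We do not expect the exponents in Theorem 2 to be tight. Proposition 1(c) concerns our policy only, and another efficient policy might depend less on the width.

## A. From small scores to near-optimality

We use Pinsker's inequality, $\mathrm{TV}^2\le\mathrm{KL}/2$, throughout. We also use the following fact. If $X_1,X_2,\dots$ are independent, $V$ is any random variable, $A\subseteq A'$ and $j\notin A'$, then
$$I(V;X_j\mid X_A)=I(V,X_A;X_j)\le I(V,X_{A'};X_j)=I(V;X_j\mid X_{A'}). \tag{2}$$

Conditioning on answers preserves the model class of Section 3. The weights of $u$ change, the pairs $(c_j,e_j)$ remain independent given $u$, and each queried concept has a constant answer and score zero.

Consider a product model and a deterministic policy $T$ with random query set $J$. Let $\pi$ be the law of $y$ and $q$ the law of $\hat y$. Using the scores before any query is made, define
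$$\mathrm{adv}(T)=\Pr(\hat y=y)-\sum_aq(a)\pi(a),\qquad\Gamma(T)=\mathbb E\sum_{j\in J}G_j .$$
For a concave nondecreasing function $\varphi$, call a head *$\varphi$-bounded* if $\mathrm{adv}(T)\le\varphi(\Gamma(T))$ for every product model with that head, every expert and every $T$.

**Proposition 2 (Reduction).** *Let $f$ be $\varphi$-bounded, and let $0<\gamma\le\varepsilon^2/512$ satisfy $\varphi(4\gamma)\le\varepsilon/4$. Then $\mathrm{SHAP}(\ell)\ge\mathrm{OPT}(B)-\varepsilon$ whenever $\ell\ge B\big(1+8H/(\varepsilon\gamma)\big)$.*

We first show that once all scores are small, no policy can gain much, even in a mixture.

**Lemma 1.** *Let $f$ be $\varphi$-bounded. If $G_j\le\gamma w_j/B$ for every $j$ with $w_j\le B$, then*
$$\mathrm{OPT}(B)\le\max_a\Pr(y=a)+\varphi(4\gamma)+10\gamma+\sqrt{2\gamma}.$$

*Proof.* Take an optimal deterministic policy $T$, and let it stop on impossible histories. Let $Q=\prod_jQ_j$ be the product of the marginal laws of the answers. Under $Q$, let $\delta_j$ be the probability that $T$ queries $j$, and let $q$ be the law of its prediction. Since $T$ respects its budget, $\sum_j\delta_jG_j\le\gamma$.

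Fix a value of $u$ with positive probability, and let $P_u=\prod_jP_{u,j}$ be the law of the answers given $u$. Put
$$\eta_{u,j}=\sum_{e_j}\Big(\sqrt{P_{u,j}(e_j)}-\sqrt{Q_j(e_j)}\Big)^2\le\mathrm{KL}(P_{u,j}\|Q_j),\qquad\theta_u=\sum_j\delta_j\eta_{u,j}.$$
Then $\mathbb E\theta_u\le\sum_j\delta_jI(u;e_j)\le\gamma$.

Let $\Lambda_i$ be the square root of the likelihood ratio of $P_u$ to $Q$ on the first $i$ answers. Let $T_u$ follow $T$, but *abort* and predict class 1 as soon as $\Lambda_i>2$. Write $\Lambda$ for the final value.

Under $Q$, a query to $j$ multiplies $\Lambda_i$ by a factor with conditional mean $1-\eta_{u,j}/2$. Also $\mathbb E_Q\Lambda^2=1$, and $\Lambda_i\le2$ before each query. Hence
$$\mathbb E_Q(\Lambda-1)^2=2(1-\mathbb E_Q\Lambda)\le2\theta_u .$$
On aborting we have $1\le(\Lambda-1)^2$ and $\Lambda^2\le4(\Lambda-1)^2$. So $T_u$ aborts with probability at most $2\theta_u$ under $Q$, and at most $8\theta_u$ under $P_u$. By Cauchy–Schwarz, its transcript laws under $P_u$ and $Q$ are within $\frac12\mathbb E_Q|\Lambda^2-1|\le\sqrt{2\theta_u}$ in TV. The law of its prediction under $P_u$ is therefore within $2\theta_u+\sqrt{2\theta_u}$ of $q$.

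The likelihood ratio is at most 4 before each query, so under $P_u$ the policy $T_u$ queries $j$ with probability at most $4\delta_j$. Let $G_j^u$ and $\pi_u$ be the scores and the label law of the product model given $u$. Applying $\varphi$-boundedness to $T_u$ gives, for the prediction of $T$,
$$\Pr(\hat y=y\mid u)\le\sum_aq(a)\pi_u(a)+\varphi\Big(4\sum_j\delta_jG_j^u\Big)+10\theta_u+\sqrt{2\theta_u}.$$
Average over $u$, using $\mathbb EG_j^u\le G_j$, Jensen's inequality, and the fact that $q$ does not depend on $u$. ∎

*Proof of Proposition 2.* For a history $o$, define the potential
$$\Psi(o)=\mathrm{Ent}(u\mid o)+\int_0^1\mathbb E_{R_t}\,I(y;e\mid u,e_{R_t},o)\,\frac{dt}{1-t}\ \ge0,$$
where Ent is Shannon entropy. The information term is at most $\log m$, and it vanishes when $R_t=[k]$. Its mean is thus at most $\min\{1,k(1-t)\}\log m$, which gives $\Psi\le H$.

By the chain rule, querying $j$ lowers the information term in expectation by $\mathbf 1[j\notin R_t]\,I(y;e_j\mid u,e_{R_t},o)$. Since $\Pr(j\notin R_t)=1-t$, the expected decrease of $\Psi$ is exactly $G_j$.

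Set $\lambda=8H/(\varepsilon(\ell-B))$, so that $\lambda B\le\gamma$ and $\lambda\ge4/\ell$. We allow the policy to use estimates of the ratios $G_j/w_j$ with additive error $1/\ell$, which fail at some step with total probability at most $\varepsilon/8$. We also allow its final prediction to lose $\varepsilon/8$. Let $\tau$ be the first time at which one of the following holds:

1. The policy has spent more than $\ell-B$.
2. Every $j$ with $w_j\le B$ has $G_j\le\lambda w_j$.
3. The current estimates fail.

Before $\tau$, some affordable concept has ratio above $\lambda$, so the chosen concept has $G_j\ge\lambda w_j/2$. Summing the decreases of $\Psi$, the expected amount spent by time $\tau$ is at most $2H/\lambda$. By Markov's inequality, case 1 has probability at most $\varepsilon/4$.

In case 2, Lemma 1 applies to the model conditioned on the history $o_\tau$. Its error terms sum to at most $\varepsilon/2$. Any policy with budget $B$ can still be run after $o_\tau$ has been observed, so
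$$\mathrm{OPT}(B)\le\mathbb E\max_a\Pr(y=a\mid o_\tau)+\frac\varepsilon2+\frac\varepsilon4+\frac\varepsilon8 .$$
Further queries cannot lower the expected Bayes accuracy. This proves the claim. ∎

**Implementation.** If $\ell\ge\sum_jw_j$, the policy queries everything. Otherwise the required precision $w_j/\ell$ for $G_j$ is at least $\min_jw_j/(k\max_jw_j)$. The term $I(u;e_j)$ is computed exactly. The integral in (1) is the mean, over $(t,R_t,u,e)$, of a difference between the entropies of two distributions on $[m]$. Each of these is an average of $f(c)$ under an explicit product law, and can be estimated by sampling.

If a distribution on $[m]$ changes by at most $\alpha\le1/e$ in each coordinate, its entropy changes by at most $m\alpha\log(1/\alpha)$. Hoeffding's inequality and a union bound over at most $k^2$ scores therefore give polynomial sample sizes. The final posterior is estimated in the same way.

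## B. Heads with small sketches

**Lemma 2.** *If $f$ has a $(D,\xi)$-sketch, then for every integer $n\ge1$ it is $\varphi$-bounded with*
$$\varphi(\Gamma)=2\xi+\sqrt{D/(2n)}+\sqrt{n\Gamma/2}.$$

*Proof.* Fix a product model and a policy $T$, with transcript $Z$ and query set $J$. We may generate each $c_j$ as a function of $(e_j,\omega_j)$, where the $\omega_j$ are independent uniform variables, independent of $e$. For $U\subseteq[k]$, put
$$F(U)=\mathrm{Ent}\Big(\sum_{j\notin U}v_j(c_j)\ \Big|\ \omega\Big),$$
so that $0\le F(U)$ and $F(\emptyset)\le D$.

Fix $U$. Given $(\omega,e_U,Z)$, the summands of $S$ in $U\cup J$ are known, and the answers outside $U\cup J$ keep their product law. Adding a known group element does not change entropy, and $\omega$ is independent of $(e_U,Z)$. Hence
$$I(S;Z\mid\omega,e_U)=F(U)-\mathbb E_JF(U\cup J). \tag{3}$$

Let $J_1,J_2,\dots$ be copies of $J$, independent of each other and of everything else. Let $U_i=J_1\cup\dots\cup J_i$. With $U=U_i$, the mean of (3) is $\mathbb EF(U_i)-\mathbb EF(U_{i+1})$. These differences telescope, so for some $0\le i<n$ the mean is at most $D/n$. Set $U=U_i$ from now on.

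Draw $\tilde y\sim g(S)$ with fresh randomness. For each value of $U$, data processing gives
$$I(\tilde y;Z\mid e_U)\le I(S,\omega;Z\mid e_U)=I(S;Z\mid\omega,e_U).$$
The prediction $\hat y$ is a function of $Z$. Write $\tilde p(\cdot\mid e_U)$ and $p(\cdot\mid e_U)$ for the conditional laws of $\tilde y$ and $y$. Pinsker's inequality and two uses of the sketch property give
$$\Pr(\hat y=y)\le\mathbb E\,\tilde p(\hat y\mid e_U)+\xi+\sqrt{D/(2n)}\le\mathbb E\,p(\hat y\mid e_U)+2\xi+\sqrt{D/(2n)} .$$
Pinsker's inequality also gives
$$\mathbb E\,p(\hat y\mid e_U)\le\sum_aq(a)\pi(a)+\sqrt{\mathbb E_UI(y;e_U)/2}.$$

It remains to bound the last term. Give the concepts independent uniform arrival times. Then $G_j$ is the expected information in $e_j$ about $y$, given all earlier arrivals. By (2), conditioning only on the earlier arrivals in $U$ cannot increase this. The chain rule then yields $I(y;e_U)\le\sum_{j\in U}G_j$, whose mean is at most $n\Gamma(T)$. ∎

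*Proof of Theorem 1.* Take $\xi=\varepsilon/16$, $n=\lceil128D/\varepsilon^2\rceil$ and $\gamma=\varepsilon^2/(512n)$. Then $\varphi(4\gamma)\le\varepsilon/4$ and $1/\gamma=O(D/\varepsilon^4)$. Apply Proposition 2. ∎

*Proof of Corollary 1.* Let $\xi=\varepsilon/16$. Round each concept's contribution to each first-layer unit to the nearest multiple of $s=\xi/(kW^{L-1})$, and let $S$ be the vector of rounded sums. Each coordinate of $S$ takes at most $2W/s+k+1\le4kW^L/\xi$ values.

Rounding changes each first-layer input by at most $ks$, and hence each logit by at most $W^{L-1}ks=\xi$. The softmax is 1-Lipschitz from the maximum norm to TV. Taking $g$ to be the rest of the network, including the first-layer bias, gives the required sketch. ∎

## C. Linear heads

### C.1 Noise stability

In this subsection, $X$ and $X'$ are independent copies of a vector with independent coordinates. We write $X^A$ for $X$ with the coordinates in $A$ taken from $X'$. Scores $s_a$ are sums of functions of single coordinates, and $y(\cdot)$ is the winner, with ties broken by a fixed priority.

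**Lemma 3 (Decoupling).** *Let $\xi_1,\xi_2,\dots$ be finitely many independent variables, and let $V$ take at most $K$ values. Let $R$ contain each index independently with probability $\theta$, independently of $(V,\xi)$. Then the joint law of $V$ and $(R,\xi_R)$ is within $\sqrt{\theta\log K/2}$ in TV of the product of their laws.*

*Proof.* By the chain rule and (2), $I(V;R,\xi_R)\le\theta\sum_jI(V;\xi_j\mid\xi_{<j})\le\theta\log K$. Apply Pinsker's inequality. ∎

**Lemma 4 (Crossings).** *Let $E_1,\dots,E_n$ be disjoint, exchangeable random sets of coordinates, independent of $(X,X')$. Fix a class $b$. Let $\Delta=s(X^{E_1})-s(X)$ and $\sigma(a)=\mathrm{sign}(\Delta_a-\Delta_b)\in\{-1,0,1\}$. Then*
$$\Pr\big(\sigma(y(X))\ne\sigma(y(X^{E_1}))\big)\le2\sqrt{2\log m/n}.$$
*The same bound holds for the probability that exactly one of the two winners is $b$.*

*Proof.* If the two winners differ, adding their optimality conditions gives
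$$\Delta_{y(X^{E_1})}>\Delta_{y(X)}. \tag{4}$$
The inequality is strict because ties are broken consistently. In particular, the second claim follows from the first.

Condition on $X$, $X'$ and the sets. For uniform $\zeta\in\{\pm1\}^n$, let $X(\zeta)$ take its coordinates from $X'$ on the sets with $\zeta_i=1$, and from $X$ elsewhere. Changing $\zeta_i$ from $-1$ to $1$ adds a fixed vector $\Delta^i$ to the scores. Let $\sigma_i(a)=\mathrm{sign}(\Delta_a^i-\Delta_b^i)$.

By (4), this change never lowers $\sigma_i$ of the winner. If $p_i$ is the probability that it changes that value, then
$$\frac12\sum_ip_i\le\mathbb E_\zeta\sum_i\zeta_i\,\sigma_i\big(y(X(\zeta))\big)\le\mathbb E_\zeta\max_a\sum_i\zeta_i\sigma_i(a)\le\sqrt{2n\log m},$$
by the maximal inequality for sub-Gaussian variables. Without the conditioning, the two endpoints of each edge of the cube have the law of $(X,X^{E_1})$. So every $\mathbb Ep_i$ equals the probability in the statement. ∎

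Now place each coordinate independently in a uniformly random cell of an $n\times n$ grid. Let $A$ be the first row, $A_1$ its first cell, and $A_0=A\setminus A_1$. Define $\Delta=s(X^{A_0})-s(X)$ and $\beta=\sqrt{\log(mn)/n}$. Note that $1/n\le\beta$.

**Lemma 5.** *Let $\tilde\Delta$ be an independent copy of $\Delta$, and let $\tilde\sigma(a)=\mathrm{sign}(\tilde\Delta_a-\tilde\Delta_b)$. Then*
$$\Pr\big(\tilde\sigma(y(X))\ne\tilde\sigma(y(X^{A_1}))\big)\le24\beta .$$

*Proof.* Let $\sigma(a)=\mathrm{sign}(\Delta_a-\Delta_b)$, and let $r(x)=\max_as_a(x)-s_b(x)$. By additivity, $\Delta$ also equals $s(X^A)-s(X^{A_1})$. Define
$$\Sigma_1=\mathrm{sign}\big(r(X^{A_0})-r(X)\big),\quad\Sigma_2=\mathrm{sign}\big(r(X^A)-r(X^{A_1})\big),\quad\Sigma_0=\mathrm{sign}\big(r(X^A)-r(X)\big).$$

*Step 1: the side of the winner is the direction in which $r$ moves.* Optimality of the two winners gives
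$$\Delta_{y(X)}-\Delta_b\le r(X^{A_0})-r(X)\le\Delta_{y(X^{A_0})}-\Delta_b .$$
Apply Lemma 4 to the $n$ rows with their first cells removed. The outer two quantities have the same sign except with probability $2\sqrt2\beta$. Hence $\Pr(\sigma(y(X))\ne\Sigma_1)\le2\sqrt2\beta$. Exchanging $X$ and $X'$ on $A_1$ gives $\Pr(\sigma(y(X^{A_1}))\ne\Sigma_2)\le2\sqrt2\beta$.

*Step 2: this direction is stable.* Condition on $A$ and on $X$ outside $A$. Write $r'=r(X^{A_0})$ and $r''=r(X^A)$. For a fixed real $t$, consider the scores $s_a-s_b$ together with an extra class of constant score $t$. Depending on its priority, the extra class wins exactly when $r\le t$, or exactly when $r<t$. Apply Lemma 4 to the $n$ cells of $A$, with the roles of $X$ and $X'$ exchanged on $A$. Each of the two indicators differs between $r'$ and $r''$ with probability at most $2\sqrt2\beta$. Consequently,
$$\Pr\big(r'\ne r''\text{ and }t\text{ lies weakly between them}\big)\le4\sqrt2\beta. \tag{5}$$

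Cut the real line at the $i/n$ quantiles of $r(X)$, for $1\le i<n$. This gives fewer than $2n$ pieces: the cut points, and open intervals of probability at most $1/n$ each. Let $V$ be the piece containing $r(X)$. If $\Sigma_1\ne\Sigma_0$, then $r'\ne r''$ and $V$ meets the closed interval between them.

The pair $(r',r'')$ is a function of $(A_1,X_{A_1})$ and the independent vector $X'$. By Lemma 3 with $\theta=1/n$, we may replace $V$ by the piece containing an independent copy $\tilde r$ of $r(X)$, at a cost of $\beta/\sqrt2$. If that piece meets the interval, then either $\tilde r$ lies in the interval, or $\tilde r$ lies in one of at most two open pieces containing an endpoint. With (5),
$$\Pr(\Sigma_1\ne\Sigma_0)\le\beta/\sqrt2+4\sqrt2\beta+2/n\le8.4\beta .$$
Exchanging $X$ and $X'$ on $A$ sends $(\Sigma_1,\Sigma_0)$ to $(-\Sigma_2,-\Sigma_0)$, so the same bound holds for $\Pr(\Sigma_2\ne\Sigma_0)$. Together with Step 1,
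$$\Pr\big(\sigma(y(X))\ne\sigma(y(X^{A_1}))\big)\le(4\sqrt2+16.8)\beta\le23\beta .$$

*Step 3: the order can be drawn independently.* Let $V=(y(X),y(X^{A_1}))$ and $\xi_j=(\mathbf 1[j\in A_1],X_j,X_j')$. Given $A_1$, each remaining coordinate lies in $A_0$ independently with probability $(n-1)/(n^2-1)=1/(n+1)$. We can therefore write $A_0=R\setminus A_1$, where $R$ is independent of $\xi$ and has density $1/(n+1)$. The vector $\Delta$ is a function of $(R,\xi_R)$. By Lemma 3 with $K=m^2$, replacing $\Delta$ by $\tilde\Delta$ costs at most $\beta$. ∎

*Proof of Theorem 3.* To remove ties in $\tilde\Delta$, append independent coordinates, each a standard Gaussian vector in $\mathbb R^m$, and add $\alpha$ times their sum to the scores. Append enough of them that $A_0$ contains one with probability at least $1-1/n$. On that event the entries of $\Delta$ are almost surely distinct. The original maximizer is almost surely unique, so we can then choose $\alpha>0$ small enough that the winner changes with probability at most $1/n$.

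Order the classes by $\tilde\Delta$ for the augmented scores, breaking ties by index. The law of this order depends on neither $b$ nor $N$. On the original coordinates, $(X,X^{A_1})$ has the law of $(c,c')$. Applying Lemma 5 for each value of $N$ bounds the probability in the theorem by $24\beta+3/n\le30\beta$. ∎

### C.2 From stability to interventions

Fix a product model and a deterministic policy $T$. Let $X$ now denote the answer vector. Run $T$ on $X$, with transcript $Z$ and query set $J$, and let $Y$ be $X$ with the coordinates in $J$ resampled. Then $Y$ has the law of $X$ and is independent of $Z$. Moreover, $X$ is obtained from $Y$ by writing in the answers recorded in $Z$.

We use the orthogonal Efron–Stein decomposition $z=\sum_Az_A$. The term $z_A$ depends only on the coordinates in $A$, and has mean zero in each of them.

**Lemma 6.** *Let $z(e)=\Pr(y\in\mathcal U\mid e)$ for a set of classes $\mathcal U$. For $\rho\in(0,1)$, let $\bar z=\sum_A(1-\rho)^{|A|}z_A$. Then*
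$$\|\bar z(X)-\bar z(Y)\|_2\le\frac{\sqrt{\Gamma(T)}}{2\rho}.$$

*Proof.* Let $z^{(d)}=\sum_{|A|=d}z_A$. Given $Z$, the term $z_A(X)$ depends only on $Y_{A\setminus J}$. It is therefore orthogonal to $z_{A'}(Y)$ unless $A'\subseteq A\setminus J$. When $|A|=|A'|$, this forces $A'=A$ and $A\cap J=\emptyset$. Hence
$$\|z^{(d)}(X)-z^{(d)}(Y)\|_2^2=2\sum_{|A|=d}\|z_A\|_2^2\Pr(A\cap J\ne\emptyset)\le2\alpha_d,$$
where $\alpha_d=\sum_{|A|=d}\|z_A\|_2^2\sum_{j\in A}\Pr(j\in J)$.

For $j\notin R$, Pinsker's inequality gives
$$I(y;e_j\mid e_R)\ge2\,\big\|\mathbb E[z\mid e_{R\cup j}]-\mathbb E[z\mid e_R]\big\|_2^2=2\sum_{j\in A\subseteq R\cup j}\|z_A\|_2^2 .$$
Since $\int_0^1t^{|A|-1}dt=1/|A|$, it follows that $G_j\ge2\sum_{A\ni j}\|z_A\|_2^2/|A|$. Thus $\sum_{d\ge1}\alpha_d/d\le\Gamma(T)/2$. By the triangle and Cauchy–Schwarz inequalities,
$$\|\bar z(X)-\bar z(Y)\|_2^2\le2\Big(\sum_{d\ge1}d(1-\rho)^{2d}\Big)\Big(\sum_{d\ge1}\frac{\alpha_d}d\Big)\le\frac{(1-\rho)^2}{\rho^2(2-\rho)^2}\,\Gamma(T)\le\frac{\Gamma(T)}{4\rho^2}.\qquad∎$$

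**Lemma 7.** *Let $n\ge2$ and $\nu=30\sqrt{\log(mn)/n}$. Every linear head is $\varphi$-bounded with $\varphi(\Gamma)=2\sqrt{4\nu+n^2\sqrt\Gamma}$.*

*Proof.* Let $\rho=1/n^2$, and draw the order $\prec$ of Theorem 3 independently of everything else. Fix a class $b$, and let $z(e)$ be either $\Pr(y\prec b\mid e,\prec)$ or $\Pr(y\succ b\mid e,\prec)$.

Resample each pair $(c_j,e_j)$ with probability $\rho$, producing an answer vector $X^\rho$. Given $(X,X^\rho,\prec)$, the difference $z(X)-z(X^\rho)$ is the mean of the difference of the corresponding indicators for the two winners. Theorem 3 therefore gives $\mathbb E|z(X)-z(X^\rho)|\le\nu$. Since $\bar z(X)=\mathbb E[z(X^\rho)\mid X,\prec]$, we have $\mathbb E|z(X)-\bar z(X)|\le\nu$, and likewise for $Y$. With Lemma 6,
$$\mathbb E|z(X)-z(Y)|\le2\nu+\tfrac12n^2\sqrt{\Gamma(T)}. \tag{6}$$

Draw labels $a$ and $a'$ from the conditional label laws at $X$ and $Y$, using the same uniform quantile in the order $\prec$. Then $\Pr(\hat y=y)=\Pr(\hat y=a)$. Also $(a',\prec)$ is independent of $\hat y$, and $a'\sim\pi$. Consequently,
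$$\mathrm{adv}(T)\le\eta:=\Pr(\hat y=a\ne a').$$

Let $\mathcal I(a',a)$ be the set of classes $b$ with $a'\prec b\preceq a$ or $a\preceq b\prec a'$. Under the quantile coupling, $\Pr(b\in\mathcal I(a',a))$ is at most the sum of (6) over the two choices of $z$. Averaging over $b\sim q$,
$$\mathbb E\,q(\mathcal I(a',a))\le\kappa:=4\nu+n^2\sqrt{\Gamma(T)} .$$

Now condition on $(a',\prec)$ and fix $s\ge0$. On either side of $a'$, the classes $b$ with $q(\mathcal I(a',b))\le s$ form an interval of $q$-mass at most $s$. Since $\hat y\sim q$ is independent of $(a',\prec)$,
$$\Pr\big(\hat y\ne a',\ q(\mathcal I(a',\hat y))\le s\big)\le2s .$$
Restricting to the event $\hat y=a\ne a'$ gives
$$\kappa\ge\int_0^\infty(\eta-2s)_+\,ds=\eta^2/4,$$
so $\mathrm{adv}(T)\le2\sqrt\kappa$. ∎

*Proof of Theorem 2.* Choose $n=O(\varepsilon^{-4}\log(m/\varepsilon))$ such that $\nu\le\varepsilon^2/512$, and let $\gamma=\varepsilon^4/(2^{16}n^4)$. Lemma 7 gives $\varphi(4\gamma)\le\varepsilon/4$. Apply Proposition 2, noting that $1/(\varepsilon\gamma)=O(\varepsilon^{-21}\log^4(m/\varepsilon))$. ∎

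## D. Proof of Proposition 1

**(a)** Take a complete binary tree with $m$ leaves, and put a fair bit at each internal node. The score of a leaf is minus the number of bits on its path that point away from it. The unique winner is found by following $\log_2m$ bits from the root.

The last node on the true path is uniform among $m/2$ nodes. A non-adaptive set of size $\ell$ misses it with probability at least $1-2\ell/m$, and the prediction is then wrong with probability at least $1/2$.

**(b)** Let $c_3,\dots,c_k$ be independent, symmetric, $\{0,\pm1\}$-valued concepts, each nonzero with probability $1/(100k)$. The expert reports them exactly. Let $\Sigma$ be their sum. If $\Sigma\ne0$, set $y=\mathbf 1[\Sigma>0]$. If $\Sigma=0$, use one of the following two constructions.

- *Perfect expert.* Let $c_1,c_2$ be fair bits and $y=c_1\oplus c_2$. The head is a function of the additive statistic $(c_1+c_2,\Sigma)$, which takes $O(k)$ values.
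- *Linear head.* We use Efron's nontransitive dice. Roll $c_1$ from one of the dice $(4,4,4,4,0,0)$ and $(6,6,2,2,2,2)$, chosen by a fair coin. Independently, roll $c_2$ from one of $(3,3,3,3,3,3)$ and $(5,5,5,1,1,1)$. The expert reports only which die was used, which is a function of the value. Set $y=\mathbf 1[c_1>c_2]$, so that in all cases $y=\mathbf 1[c_1-c_2+10\Sigma>0]$, with no ties. The probability that $c_1>c_2$ is $2/3$ if both dice are listed first or both second, and $1/3$ otherwise.

In both constructions, $\mathrm{OPT}(2)\ge0.99\cdot\frac23=0.66$. Until one of $e_1,e_2$ is queried, each is independent of the label and has zero gain. Every other unqueried concept has positive gain as long as all answers so far are zero.

With probability at least $0.99$, all of $c_3,\dots,c_k$ are zero. The greedy policy then spends its $k-2$ queries on them, and the label is a fair coin independent of its transcript. Its accuracy is at most $0.51$.

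**(c)** The expert is perfect, and the concepts are:

- an address, uniform on $[b]$, with cost $b$;
- $b$ blocks of $b$ fair bits, each bit with cost 1;
- $d=\lfloor b^2/(9(1+\log b))\rfloor$ further fair bits, which we call decoys, each with cost 1.

With probability $1/2$ the label is the parity of the addressed block, and otherwise it is the parity of the decoys. The address and the $b+1$ parities form an exact sketch in $\mathbb Z_b\times\mathbb Z_2^{b+1}$, so $D=O(b)$. Querying the address and its block gives $\mathrm{OPT}(2b)\ge3/4$.

Suppose that only decoys have been queried, and that some remain. We compare the three kinds of score.

- *Decoys.* When $R_t$ contains all other remaining decoys, revealing the last one moves the label probability by $1/4$. Its gain is then at least $1/8$, so $G_j\ge1/(8d)$.
- *The address.* It has zero gain unless $R_t$ contains a whole block. Its score is thus at most $\int_0^1\min\{1,bt^b\}\,dt\le(1+\log b)/b$, and its ratio is at most $(1+\log b)/b^2$.
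- *Block bits.* By (2), we may also condition on the address. The bit then matters only if its block is addressed and the rest of that block lies in $R_t$. So $G_j\le1/b^2$.

The decoys have the strictly largest ratio. For any $\ell<d$, the policy therefore queries only decoys and leaves at least one unqueried, so its accuracy is $1/2$. For large $b$, this covers the stated range of $\ell$. ∎
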